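\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem*{lemma*}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\LR}{\mathrm{LR}(\mathbb{R})}
\newcommand{\data}{\mathrm{data}}

\begin{document}

\title{Posterior consistency for likelihood ratio ordered distributions: a sharp one-sided moment condition and rates of contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article, we study the nonparametric prior of Jauch, Barrientos, Pe\~na and Matteson for two densities $f$ and $g$ with non-increasing ratio $f/g$. Those authors proved weak posterior consistency when the true ratio is bounded, strictly decreasing and regular, and the true densities satisfy continuity, positivity and moment conditions. Under the same assumptions on the prior, we prove consistency in total variation at every likelihood ratio ordered pair for which the left tail of $f$ has finite entropy and a finite second moment. The moment condition is sharp. If $x^2$ is replaced by any function of smaller order, there is a prior in the same class whose posterior is not even weakly consistent, although $g$ is standard normal and $f$ is bounded. For the usual normal inverse-gamma base measure, a logarithmic moment is enough. Finally, for suitable base measures and an arbitrary bounded monotone ratio, the posterior contracts adaptively at the minimax rate up to a logarithmic factor.
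\end{abstract}

\section{Introduction}

Two distributions $F$ and $G$ with densities $f$ and $g$ are likelihood ratio ordered when $f/g$ is non-increasing \cite{Shaked}. The constraint arises when the risk of a disease is monotone in a biomarker, and when units enter a sample with a probability that is monotone in their value. Jauch et al.\ \cite{Jauch} showed that, subject to regularity of the ratio, it holds exactly when $f$ is a mixture of one-sided truncations of $g$. They obtained a prior for the ordered pair by modeling $g$ and the density $u$ of the truncation point as Dirichlet process mixtures of Gaussians.

Their main statistical result \cite[Theorem 3.2]{Jauch} is that the posterior is consistent in the weak topology. It asks little of the prior but a good deal of the truth. The ratio must be bounded and locally absolutely continuous, and the two distributions must differ. Both $g$ and the latent density $u$ must be continuous, positive and bounded, have a moment of order greater than two, and satisfy two entropy conditions. Two normal distributions with a common variance and different means are therefore not covered.

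This article replaces these assumptions with a condition on the left tail of $f$ alone, and strengthens the conclusion to consistency in total variation (Theorem \ref{thm:cons}). The class of priors is unchanged. We then show that the second moment in the tail condition cannot be weakened (Theorem \ref{thm:sharp}). The failure comes from the normalizing constants of the truncations: a few observations from the left tail of $f$ can ruin inference about a standard normal $g$. We also obtain adaptive rates of contraction that are minimax up to a logarithm (Theorem \ref{thm:rate}).

To our knowledge, the theorem of \cite{Jauch} is the strongest previous large sample result for this model. Frequentist estimators under the same constraint are studied in \cite{Yu,Hu,Westling}. For a single unconstrained density, the Kullback--Leibler support of Gaussian mixtures is treated in \cite{Tokdar,Wu}, and total variation consistency of location-scale mixtures is proved in \cite{Tokdar,Canale} under tail conditions on the base measure. The recent preprint \cite{Recent} derives Hellinger consistency of Gaussian location mixtures from Kullback--Leibler support and a logarithmic moment. These results do not apply to mixtures of truncations, and Kullback--Leibler support can fail under our assumptions. For monotone densities, which correspond to a known uniform $g$, rates without Kullback--Leibler support were obtained by Salomond \cite{Salomond}. All proofs are collected in the supplementary material.

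\section{The mixture representation}

\subsection{Overview}

This section fixes the class of ordered pairs and records the form of the mixture representation that we need. Capital letters denote both distribution functions and the associated measures. Let $\LR$ be the set of pairs of Lebesgue densities $(f,g)$ such that $f=\rho\,(f+g)$ almost everywhere for some non-increasing $\rho:\R\to[0,1]$. The ratio $f/g=\rho/(1-\rho)$ may be constant, discontinuous, or infinite on a half-line. Equivalent definitions of the order are discussed in \cite{Dumbgen}.

\subsection{Bounded monotone ratios}

When $G(s)>0$, write $g^s=g\,1_{(-\infty,s]}/G(s)$. For $\theta\in[0,1]$ and a distribution $U$ on $\{G>0\}$, the density $f=\theta g+(1-\theta)\int g^s\,dU(s)$ satisfies
\begin{equation}\label{eq:ratio}
f=rg,\qquad r(x)=\theta+(1-\theta)\int_{[x,\infty)}\frac{dU(s)}{G(s)}.
\end{equation}
Thus $r$ is non-increasing and
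\begin{equation}\label{eq:sandwich}
\theta\le r(x)\le 1/G(x).
\end{equation}
The converse is Theorem 2.3 of \cite{Jauch} when $r$ is locally absolutely continuous. We use the following routine variant, in which $U$ need not have a density.

\begin{proposition}\label{prop:mix}
Let $f=rg$ and $g$ be densities, with $r\geq 0$ bounded and non-increasing. Then there are $\theta$ and $U$ such that \eqref{eq:ratio} holds for almost every $x$ with $G(x)>0$.
\end{proposition}

Although the ratio of a pair in $\LR$ can be infinite, the ratio of $f$ to $(1-\delta)g+\delta f$ is non-increasing and bounded by $1/\delta$. This is how the proposition will be applied.

\section{The density estimation problem}

\subsection{Overview}

We observe the first $n$ terms of an i.i.d.\ sequence $X_i\sim f_0$ and the first $m$ terms of an independent i.i.d.\ sequence $Y_j\sim g_0$, where $(f_0,g_0)\in\LR$. Limits are taken as $N=n+m\to\infty$, with $\min(n,m)\ge\lambda N$ for a fixed $\lambda>0$ and all large $N$. The design with random group labels used in \cite{Jauch} reduces to this one by conditioning on the labels. The loss is
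\[
d_1=\|f-f_0\|_1+\|g-g_0\|_1 .
\]
After describing the prior, we treat consistency, its limits, and rates in turn.

\subsection{The prior}

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\phi_{\mu,\sigma}(x)=\phi\{(x-\mu)/\sigma\}/\sigma$. Under the prior $\Pi$ of \cite{Jauch},
\[
g=\int\phi_{\mu,\sigma}\,dP_1(\mu,\sigma),\qquad u=\int\phi_{\mu,\sigma}\,dP_2(\mu,\sigma),\qquad P_i\sim\mathrm{DP}(P_{i,0},\alpha_i),
\]
and $f$ is given by \eqref{eq:ratio} with $dU=u(s)\,ds$ and a random $\theta$. Here $P_{i,0}$ is a base probability measure and $\alpha_i>0$ is a precision. The assumptions made there are:

\smallskip
A1. The parameters $P_1$, $P_2$ and $\theta$ are independent under $\Pi$.

A2. Both base measures have support $\R\times(0,\infty)$.

A3. The law of $\theta$ has support $[0,1]$.

\subsection{Posterior consistency}

Our first theorem needs nothing more from the prior. Its second part applies to base measures with a polynomial tail:

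\smallskip
A4. For some $b,c>0$ and all $t\ge1$, $P_{1,0}(|\mu|\le\sigma,\ t\le\sigma\le2t)\ge ct^{-b}$.
\smallskip

\noindent Every normal inverse-gamma base measure, including the default of \cite{Jauch}, satisfies A4.

\begin{theorem}[Consistency]\label{thm:cons}
Let $\Pi$ satisfy A1--A3 and let $(f_0,g_0)\in\LR$. Suppose that, for some $a$ with $G_0(a)>0$,

\smallskip
C1. $\int_{-\infty}^a f_0(x)\log^+f_0(x)\,dx<\infty$;

C2. $\int_{-\infty}^a x^2f_0(x)\,dx<\infty$.
\smallskip

\noindent Then for every $\epsilon>0$ there is $c>0$ such that, almost surely,
\[
\Pi(d_1>\epsilon\mid\data)\le e^{-cN}\quad\text{for all large }N.
\]
If $\Pi$ also satisfies A4, then $x^2$ may be replaced by $\log(1+|x|)$ in C2.
\end{theorem}

The assumptions of \cite[Theorem 3.2]{Jauch} make $f_0$ bounded with a finite second moment, so Theorem \ref{thm:cons} contains that result. Apart from the ordering, nothing is assumed about the ratio, about $g_0$, or about $f_0$ to the right of $a$.

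\begin{example}
The two continuous illustrations in \cite{Jauch} are $\mathrm{Normal}(-1,1)$ against $\mathrm{Normal}(1,1)$, and $\mathrm{Beta}(1,3)$ against $\mathrm{Beta}(1,1)$. The first has an unbounded ratio and the second has bounded support, so neither satisfies the earlier conditions. Both satisfy C1 and C2. So do the two simulation scenarios of that paper in which $f_0=g_0$.
\end{example}

\begin{example}
Let $g_0(x)=(1-x)^{-1}\{1-\log(1-x)\}^{-2}$ on $(0,1)$, and let $f_0/g_0$ be bounded and non-increasing. Then C1 and C2 hold with $a=1/2$, but $\int g_0\log g_0=\infty$. With a normal inverse-gamma base measure, $\int\sigma^{-1}dP_1$ has finite mean, so $g$ is almost surely bounded. Every Kullback--Leibler neighborhood of the truth then has prior probability zero, and Schwartz's theorem \cite{Schwartz} does not apply.
\end{example}

The proof sets aside the small fraction of observations at which the truth is hard to approximate, and cancels their marginal likelihood from Bayes' formula. The obstacle is the factor $1/G$ in \eqref{eq:ratio}, which is unbounded over the parameter space. To the right of $a$ it is at most $1/G(a)$, and we offset it using the $Y_j$ that fall below $a$. Conditions C1 and C2 deal with the remaining half-line.

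Total variation is reached by bounding the oscillation of $f$ and $g$. The role of oscillation in inconsistency is emphasized in \cite{Walker}. The histogram tests with order $N$ cells go back to Barron \cite{Barron}, and stick-breaking sieves to \cite{Shen}.

\subsection{Sharpness of the moment condition}

Since no condition is needed on the right tail, one might expect that C2 can be removed as well. In fact no weaker moment suffices.

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $\Psi:[0,\infty)\to[0,\infty)$ be non-decreasing with $\Psi(t)=o(t^2)$ as $t\to\infty$. Fix $\alpha_1,\alpha_2>0$ and a law for $\theta$ satisfying A3, and let $g_0=\phi$. There are a prior satisfying A1--A3, with $P_{1,0}=P_{2,0}$, and a bounded density $f_0$ such that
\begin{enumerate}
\item[(i)] $f_0/g_0$ is non-increasing and locally absolutely continuous;
\item[(ii)] $\int\Psi(|x|)f_0(x)\,dx<\infty$;
\item[(iii)] along a deterministic sequence of sample sizes $n=m\to\infty$, almost surely,
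\[
\Pi\Bigl(\sup_x|G(x)-\Phi(x)|\le 1/20\Bigm|\data\Bigr)\to0 .
\]
\end{enumerate}
\end{theorem}

The set in (iii) is a weak neighborhood of $\Phi$. If the $X_i$ were discarded, its posterior probability would tend to one, because $\phi$ is in the Kullback--Leibler support of the prior for $g$ \cite{Tokdar}. Consistency is thus destroyed by adding a second sample under a correctly specified constraint.

The mechanism is as follows. A wide Gaussian component centered far to the right gives almost no probability to the far left. After truncation and renormalization it can explain left outliers well, but only if every other component of $g$ is negligible at the truncation point. The posterior gives up the fit to the bulk of the data in order to meet this requirement.

\subsection{Rates of contraction}

For $0<\beta\le1$ and $L\ge1$, let $\mathcal C(\beta,L)$ be the set of pairs of densities with $f_0=r_0g_0$, where $r_0:\R\to[0,L]$ is non-increasing and
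\[
g_0(x)\le Le^{-x^2/L},\qquad \bigl\|g_0^{1/2}(\cdot-t)-g_0^{1/2}\bigr\|_2\le L|t|^\beta\qquad(x,t\in\R).
\]
No smoothness is imposed on $r_0$. We use a quantitative form of A2 and A3:

\smallskip
A5. For some $b,c>0$, both base measures have Lebesgue densities bounded below by $c\sigma^be^{-b(\mu^2+\sigma^2)}$, and $\theta$ falls in each subinterval of $[0,1]$ of length $t$ with probability at least $ct^b$.
\smallskip

\noindent This holds for a normal $\mu$, an independent gamma $\sigma^2$, and a beta law for $\theta$, with or without a spike at one. It does not hold for an inverse-gamma $\sigma^2$.

\begin{theorem}[Rates]\label{thm:rate}
Let $\Pi$ satisfy A1 and A5. For all $\beta\in(0,1]$ and $L\ge1$ there is $M<\infty$ such that
\[
\sup_{(f_0,g_0)\in\mathcal C(\beta,L)}E\,\Pi\bigl(d_1>MN^{-\beta/(2\beta+1)}\log N\bigm|\data\bigr)\to0 .
\]
\end{theorem}

The prior does not depend on $\beta$ or $L$, and the power of $N$ is optimal. For large $L$, the class contains the pairs $f_0=g_0$ obtained by adding the usual $\beta$-H\"older bumps to $\phi$ on $[0,1]$. For these, Assouad's lemma gives the lower bound $N^{-\beta/(2\beta+1)}$; see \cite[Chapter 15]{Devroye}. Nor can smoothness beyond $\beta=1$ help. Even if $g_0=\phi$ is known, the $\Phi(X_i)$ come from an arbitrary non-increasing density on $[0,1]$ bounded by $L$, for which the minimax $L_1$ risk has order $n^{-1/3}$ \cite{Birge}.

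\section{Connections to testing and selection bias}

Jauch et al.\ propose testing $F=G$ by giving $\theta=1$ positive prior probability. On that event $d_1\ge\|f_0-g_0\|_1$, so its posterior probability vanishes exponentially fast at every alternative covered by Theorem \ref{thm:cons}. When $f_0=g_0$, the theorem gives consistency of the densities, but we make no claim about the Bayes factor.

In a selection model, $r$ is the normalized weight function. Suppose $r_0$ is continuous at $x$ and $g_0>0$ near $x$. If $r(x)\ge\gamma>r_0(x)$, then a fixed short interval $I$ to the left of $x$ has $F(I)\ge\gamma G(I)$ and $F_0(I)<\gamma G_0(I)$, which bounds $d_1$ away from zero. The other direction is symmetric. Theorem \ref{thm:cons} therefore gives pointwise consistency for the weight function.

The base measure in Theorem \ref{thm:sharp} is specially constructed. We do not know whether the logarithmic moment is needed under A4, or whether C1 can be dropped.

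\clearpage
\begin{center}{\Large\textbf{Supplementary material}}\end{center}

We use the stick-breaking representation \cite{Sethuraman} throughout. It gives $g=\sum_jw_j\phi_{\mu_j,\sigma_j}$ with $w_j=V_j\prod_{l<j}(1-V_l)$, where the sticks $V_j\sim\mathrm{Beta}(1,\alpha_1)$ and atoms $(\mu_j,\sigma_j)\sim P_{1,0}$ are all independent. For every $J$,
\begin{equation}\label{eq:stick}
g=\sum_{j\le J}w_j\phi_{\mu_j,\sigma_j}+\Bigl\{\prod_{j\le J}(1-V_j)\Bigr\}g^\dagger ,
\end{equation}
where $g^\dagger$ has the same law as $g$ and is independent of the first $J$ sticks and atoms. We call the product in braces the remaining mass. Its negative logarithm is a sum of $J$ independent exponential variables with rate $\alpha_1$. The letters $c$ and $C$ denote positive constants that may change from line to line.

\section*{Proof of Proposition \ref{prop:mix}}

Take $r$ left-continuous, set $\theta=r(\infty)$, and define a finite measure by $\nu[x,\infty)=r(x)-\theta$. By Fubini's theorem, $\int G\,d\nu=\int(r-\theta)g=1-\theta$. If $\theta<1$, take $dU=G\,d\nu/(1-\theta)$. If $\theta=1$, then $\nu$ vanishes on $\{G>0\}$ and any $U$ will do. \qed

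\section*{Proof of Theorem \ref{thm:cons}}

We need four lemmas. The first two bound the denominator in Bayes' formula, and the last two supply tests for the numerator. For a finite list $B$ of real numbers, define
\[
\mathcal M(B)=\int\prod_{z\in B}g(z)\,d\Pi,\qquad d\Pi_B=\mathcal M(B)^{-1}\prod_{z\in B}g(z)\,d\Pi .
\]
As a function of the entries of $B$, $\mathcal M(B)$ is a positive probability density. It is therefore almost surely finite for every sublist of the data.

\begin{lemma*}[Envelope]
Let $0<\delta<1/10$. There are a compact set $A$ with $F_0(A),G_0(A)\ge1-2\delta$, an integer $J$, and an event $\mathcal E$ of positive prior probability with the following properties. The event depends only on $\theta$ and the first $J$ sticks and atoms of $P_1$ and $P_2$. On it, with $g^\dagger$ as in \eqref{eq:stick},
\[
f\ge(1-5\delta)f_0\ \text{ and }\ g\ge(1-5\delta)g_0\ \text{ on }A,\qquad \min(f,g)\ge\delta^5g^\dagger\ \text{ on }\R .
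\]
\end{lemma*}

\begin{proof}
Put $g_1=(1-\delta)g_0+\delta f_0$. Then $f_0=r_1g_1$, where $r_1=\rho/\{(1-\delta)(1-\rho)+\delta\rho\}$ is bounded and non-increasing. Let $(\theta_1,U_1)$ represent $r_1$ as in Proposition \ref{prop:mix}. Choose $x_\delta$ with $F_0(x_\delta)=\delta$. Then $G_1(x_\delta)\ge\delta^2$. Also $G_0(x_\delta)\le\delta$, since the likelihood ratio order implies $G_0\le F_0$.

Let $\tau$ denote a value of $\theta$ together with finitely many initial sticks, in $(0,1)$, and atoms of $P_1$ and $P_2$. Write $g_\tau$ and $u_\tau$ for the partial sums, $G_\tau(s)=\int_{-\infty}^sg_\tau$, and $w_\tau>0$ for the remaining mass of $P_1$. Whatever the later sticks and atoms are, $g\ge g_\tau$, $u\ge u_\tau$ and $G\le G_\tau+w_\tau$. Hence
\[
f(x)\ge f_\tau(x):=g_\tau(x)\Bigl\{\theta+(1-\theta)\int_x^\infty\frac{u_\tau(s)}{G_\tau(s)+w_\tau}\,ds\Bigr\}.
\]
Both $f_\tau(x)$ and $g_\tau(x)$ are positive and jointly continuous in $(\tau,x)$.

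Set $w=\delta^3$ and $\theta_2=\delta+(1-\delta)\theta_1$. Finite Gaussian mixtures are $L_1$-dense among densities and weakly dense among distributions. We can thus choose $\tau_k$ with $\theta=\theta_2$ and $w_{\tau_k}=w$, such that $g_{\tau_k}\to(1-w)g_1$ in $L_1$ and almost everywhere, and $u_{\tau_k}(s)\,ds\to(1-w)\,dU_1$ weakly. By splitting components we may give both sums the same length. The functions $G_{\tau_k}$ converge uniformly. So for almost every $x\ge x_\delta$,
\begin{align*}
\lim_kf_{\tau_k}(x)&=(1-w)g_1(x)\Bigl\{\theta_2+(1-\theta_2)\int_{[x,\infty)}\frac{(1-w)\,dU_1}{(1-w)G_1+w}\Bigr\}\\
&\ge\frac{(1-w)^2(1-\delta)}{1+\delta}f_0(x)\ge(1-3\delta)f_0(x).
\end{align*}
Here we used $w\le\delta G_1$ on $[x_\delta,\infty)$, $\theta_2\ge(1-\delta)\theta_1$ and $1-\theta_2=(1-\delta)(1-\theta_1)$. Similarly $\lim_kg_{\tau_k}\ge(1-3\delta)g_0$ almost everywhere.

For some $k$, the set on which $f_{\tau_k}\ge(1-4\delta)f_0$ and $g_{\tau_k}\ge(1-4\delta)g_0$ therefore has probability greater than $1-2\delta$ under both $F_0$ and $G_0$. Let $A$ be a compact subset with the same property. Let $\mathcal E$ be a neighborhood of $\tau_k$ on which $\theta\ge\delta/2$, $w_\tau\ge\delta^3/2$, and $f_\tau\ge(1-\delta)f_{\tau_k}$ and $g_\tau\ge(1-\delta)g_{\tau_k}$ throughout $A$. It has positive probability by A1--A3. On $\mathcal E$, \eqref{eq:sandwich} gives $\min(f,g)\ge\theta g\ge\delta^4g^\dagger/4\geq\delta^5g^\dagger$.
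\end{proof}

Let $\psi(x)=1+x^2$ for the first part of the theorem, and $\psi(x)=\log(e+|x|)$ for the second.

\begin{lemma*}[Left tail]
There is a constant $C$, depending only on the prior, such that for all finite lists $B$ and $T$,
\[
\mathcal M(B\cup T)\ge3^{-|B|}\exp\Bigl\{-C\sum_{x\in T}\psi(x)\Bigr\}\mathcal M(B).
\]
\end{lemma*}

\begin{proof}
We may assume $T$ is not empty. By \eqref{eq:stick}, it suffices to find an event for finitely many initial sticks and atoms, with probability at least $\exp\{-C\max_T\psi\}$, on which the remaining mass is at least $1/3$ and the partial sum is at least $e^{-C\psi(x)}$ for $x\in T$. For $\psi(x)=1+x^2$, take the event $V_1\in[1/3,2/3]$, $|\mu_1|\le1$, $\sigma_1\in[1,2]$.

Under A4, put $t_j=\exp(2^j)\ge4^j$ and let $j(x)$ be the least $j\ge1$ with $t_j\ge|x|$. Then $t_{j(x)}\le(e+|x|)^2$. For $j\le J=\max_Tj(x)$, require
\[
4^{-j}\le V_j\le2\cdot4^{-j},\qquad|\mu_j|\le\sigma_j,\qquad t_j\le\sigma_j\le2t_j .
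\]
This event has probability at least $\prod_{j\le J}ct_j^{-b-1}\ge t_J^{-C}$. On it, the remaining mass is at least $1-\sum_j2\cdot4^{-j}\ge1/3$. The component $j=j(x)$ contributes at least $(4^{-j}/3)\phi(2)/(2t_j)\ge c(e+|x|)^{-4}$ at $x$.
\end{proof}

Fix $\epsilon\in(0,1)$ and set $\eta=\epsilon/40$. Choose continuously differentiable functions $\bar f$ and $\bar g$ within $L_1$-distance $\eta$ of $f_0$ and $g_0$, with values in a bounded interval $[0,\kappa]$ and support in a compact interval $I=[a_1,a_2]$. For an integer $H$, let $\mathcal S_H$ be the event that $G(a_1)\ge e^{-H}$ and that some $2H$ or fewer atoms of $P_1$ have total mass at least $1-\eta G(a_1)$.

\begin{lemma*}[Sieve]
There is $c>0$ such that $\Pi_B(\mathcal S_H^c)\le e^{-cH}$ for all large $H$, uniformly over lists with $|B|\le H$ and $\mathcal M(B)<\infty$.
\end{lemma*}

\begin{proof}
Under $\Pi_B$, $P_1$ is a mixture of Dirichlet processes whose parameter measures are $\alpha_1P_{1,0}$ plus $|B|$ unit point masses \cite{Antoniak,Lo}. Thus $P_1=WP^\dagger+(1-W)Q$, where $P^\dagger$ has the prior law, $Q$ has at most $|B|$ atoms, and $W\sim\mathrm{Beta}(\alpha_1,|B|)$. If $B$ is empty, $W=1$. Let $G^\dagger$ be the mixture distribution defined by $P^\dagger$, and put $\gamma=\min\{1/2,1/(4\alpha_1)\}$. Each of the following statements fails with probability exponentially small in $H$.
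\begin{enumerate}
\item $W\ge e^{-H/2}$. Indeed, the beta density gives $\mathrm{pr}(W<t)\le C(Ht)^{\alpha_1}$.
\item $G^\dagger(a_1)\ge e^{-\gamma H}$. Indeed, $2G^\dagger(a_1)\ge P^\dagger(\mu\le a_1)$, which by A2 has a fixed beta distribution with positive parameters.
\item The remaining mass of $P^\dagger$ after $H$ sticks is at most $e^{-H/(2\alpha_1)}$. The Chernoff bound for the gamma distribution bounds the failure probability by $e^{-H/6}$.
\end{enumerate}
When all three hold, $G(a_1)\ge We^{-\gamma H}\ge e^{-H}$. The mass outside the atoms of $Q$ and the first $H$ atoms of $P^\dagger$ is at most $We^{-H/(2\alpha_1)}\le G(a_1)e^{-H/(4\alpha_1)}$. This is at most $\eta G(a_1)$ for large $H$.
\end{proof}

\begin{lemma*}[Histogram]
Divide $I$ into $\ell$ equal cells. For all large $H$ and every parameter in $\mathcal S_H$, there is a union of cells $\Gamma$ such that
\[
\tfrac12\|f-f_0\|_1\le F_0(\Gamma)-F(\Gamma)+6\eta+8\kappa|I|H/\ell .
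\]
The same holds for $g$ and $g_0$, with a possibly different $\Gamma$.
\end{lemma*}

\begin{proof}
We treat $f$. For $g$, replace $r$ by $1$ and $\bar f$ by $\bar g$. For the atoms in the definition of $\mathcal S_H$, with masses $w_j$, put $f_j=(r+\eta)w_j\phi_{\mu_j,\sigma_j}$ and $\tilde f=\sum_jf_j$. On $I$, $r$ is absolutely continuous and $r\le1/G(a_1)\le e^H$. In particular $\int_I|f-\tilde f|\le2\eta$.

We bound the variation of $h=\min(\tilde f,\kappa)$ on $I$. To the left of $\mu_j$, the Gaussian factor increases, so $-f_j'\le f_j\{-\log(r+\eta)\}'$. To the right of $\mu_j$, $f_j$ is non-increasing. Moreover, $h'=0$ almost everywhere on $\{\tilde f\ge\kappa\}$, and off this set every $f_j<\kappa$. Hence, almost everywhere on $I$,
\[
(-h')_+\le\kappa\{-\log(r+\eta)\}'+\sum_j1_{(\mu_j,\infty)}\{-\min(f_j,\kappa)\}' .
\]
The integral of the right side is at most $\kappa\log(1+e^H/\eta)+2H\kappa$. The variation of $h$ is at most twice this plus $\kappa$. So for large $H$, the variation of $\bar f-h$ on $I$ is at most $8\kappa H$.

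Let $\Gamma$ be the union of the cells on which $\bar f>\tilde f$ everywhere. Every other cell contains a point where $\bar f\le h$. On such a cell, $(\bar f-\tilde f)_+=(\bar f-h)_+$ is bounded by the variation of $\bar f-h$ over the cell. Therefore
\[
\tfrac12\|f-f_0\|_1=\int(f_0-f)_+\le3\eta+\int_I(\bar f-\tilde f)_+\le3\eta+\int_\Gamma(\bar f-\tilde f)+\frac{8\kappa|I|H}{\ell}.
\]
Finally, $\int_\Gamma(\bar f-\tilde f)\le F_0(\Gamma)-F(\Gamma)+3\eta$.
\end{proof}

\subsection*{Splitting the data}

Take $\ell=\lfloor\lambda\eta^2N\rfloor$ and $H=\lfloor\eta\ell/(8\kappa|I|)\rfloor$. Both have order $N$. By the histogram lemma, each parameter in $\mathcal S_H$ with $d_1>\epsilon=40\eta$ has a union of cells $\Gamma$ with
\begin{equation}\label{eq:gap}
F_0(\Gamma)-F(\Gamma)\ge3\eta\quad\text{or}\quad G_0(\Gamma)-G(\Gamma)\ge3\eta .
\end{equation}
With $c$ from the sieve lemma, fix $c_0>0$ such that $e^{-\lambda\eta^2N/2}+e^{-cH}\le e^{-4c_0N}$ for large $N$. Only now do we choose $\delta$. It will be small in terms of the quantities already fixed.

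Let $A$ and $\mathcal E$ come from the envelope lemma. Set aside the $X_i$ in $(a,\infty)\setminus A$ and the $Y_j$ outside $A$. Let $B$ list these observations, let $k$ be the number of $X_i$ among them, and let $L_B$ be their likelihood. Call the other observations retained, and let $\Lambda$ be their likelihood ratio with respect to $(f_0,g_0)$. Let $T$ list the retained $X_i$ outside $A$, all of which are at most $a$. Then $\Pi(d_1>\epsilon\mid\data)=\mathcal N/\mathcal D$, where
\[
\mathcal N=\frac1{\mathcal M(B)}\int_{d_1>\epsilon}\Lambda L_B\,d\Pi,\qquad\mathcal D=\frac1{\mathcal M(B)}\int\Lambda L_B\,d\Pi .
\]
By the strong law, almost surely $|B|+|T|\le3\delta N$ for large $N$.

\subsection*{The denominator}

Restrict the integral to $\mathcal E$, which is independent of $g^\dagger$. The first two lemmas give
\begin{align*}
\mathcal D&\ge\Pi(\mathcal E)(1-5\delta)^N\delta^{5(|B|+|T|)}\frac{\mathcal M(B\cup T)}{\mathcal M(B)\prod_{x\in T}f_0(x)}\\
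&\ge\Pi(\mathcal E)(1-5\delta)^N(\delta^5/3)^{|B|+|T|}\exp\Bigl[-\sum_{x\in T}\{C\psi(x)+\log^+f_0(x)\}\Bigr].
\end{align*}
Hence, almost surely,
\[
\liminf_N\frac{\log\mathcal D}{N}\ge\log(1-5\delta)+3\delta\log(\delta^5/3)-\int_{(-\infty,a]\setminus A}(C\psi+\log^+f_0)\,dF_0 .
\]
The last integrand is $F_0$-integrable on $(-\infty,a]$ by assumption, and $F_0(A^c)\le2\delta$. The right side thus tends to zero with $\delta$. For small $\delta$, almost surely $\mathcal D\ge e^{-c_0N}$ for all large $N$.

\subsection*{The numerator}

By \eqref{eq:sandwich}, $L_B\le G(a)^{-k}\prod_{z\in B}g(z)$, so
\begin{equation}\label{eq:num}
\mathcal N\le\int_{d_1>\epsilon}\Lambda\,G(a)^{-k}\,d\Pi_B .
\end{equation}
Let $\hat F$ and $\hat G$ be the empirical distributions of the retained samples. Let $\Omega_N$ be the event that
\begin{enumerate}
\item[(a)] $|B|\le3\delta N$;
\item[(b)] $|\hat F(\Gamma)-F_0(\Gamma)|\le2\eta$ and $|\hat G(\Gamma)-G_0(\Gamma)|\le2\eta$ for every union of cells $\Gamma$;
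\item[(c)] at least $2k$ of the retained $Y_j$ are at most $a$.
\end{enumerate}
Take $\delta$ so small that $3\delta\le\lambda\eta$, $9\delta<\lambda G_0(a)$, and $3\delta N\le H$ for large $N$. Then (a) and (c) hold eventually, almost surely, by the strong law. For the full samples, Hoeffding's inequality bounds the probability of some deviation larger than $\eta$ in (b) by $2^{\ell+2}e^{-2\lambda\eta^2N}$, which is summable. Under (a), removing $B$ changes each empirical probability by at most $3\delta/\lambda\le\eta$. So $\Omega_N$ holds eventually, almost surely.

Condition on the indices and values of the observations in $B$, and suppose (a) holds. The retained samples have sizes at least $\lambda N/2$. They are i.i.d.\ from $F_0$ and $G_0$ conditioned on $A\cup(-\infty,a]$ and $A$, respectively, and both sets have probability at least $1-2\delta$. Let $p(f,g)$ be the probability of (b) and (c) for samples of the same sizes from $f$ and $g$. A change of measure gives
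\[
E(\Lambda1_{\Omega_N}\mid B)\le(1-2\delta)^{-N}p(f,g).
\]
A union bound applied to (c) gives $p(f,g)\le\binom N{2k}G(a)^{2k}$. Consequently,
\[
p(f,g)\,G(a)^{-k}\le\binom N{2k}^{1/2}p(f,g)^{1/2},
\]
which removes the unbounded factor from \eqref{eq:num}. On $\mathcal S_H\cap\{d_1>\epsilon\}$, \eqref{eq:gap}, (b) and Hoeffding's inequality give $p(f,g)\le e^{-\lambda\eta^2N}$. Off $\mathcal S_H$ we use $p(f,g)\le1$ and the sieve lemma. Altogether,
\[
E(\mathcal N1_{\Omega_N}\mid B)\le(1-2\delta)^{-N}\binom N{2k}^{1/2}e^{-4c_0N}.
\]
Since $2k\le6\delta N$, this is at most $e^{-3c_0N}$ when $\delta$ is small. By Markov's inequality and the Borel--Cantelli lemma, almost surely $\mathcal N\le e^{-2c_0N}$ for large $N$. Thus $\mathcal N/\mathcal D\le e^{-c_0N}$. \qed

\section*{Proof of Theorem \ref{thm:sharp}}

\subsection*{The construction}

For $M>0$, let $f^{(M)}$ be the density of $X$ when $S\sim\mathrm{Normal}(-M,1)$ and $X\mid S\sim\phi^S$. Given $S=s\le0$, the variable $s-X$ has density proportional to $e^{-t^2/2-|s|t}$ on $t>0$, so its second moment is at most $1$. Given $S=s>0$, $X$ has density at most $2\phi$. Since $|\min(S,0)+M|\le|S+M|$, Minkowski's inequality gives
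\begin{equation}\label{eq:six}
E(X+M)^2\le(1+\sqrt2)^2\le6 .
\end{equation}
In particular $EX^2\le2M^2+12$, and $E\Psi(|X|)=o(M^2)$ as $M\to\infty$. The bound $\phi(s)/\Phi(s)\le1+|s|$ for $s\le0$ also gives
\[
f^{(M)}(x)\le2\phi(x)+\int_0^{\max(-x,0)}(1+t)e^{(t^2-x^2)/2}\,dt\le5 .
\]

Starting from $M_0=1$, we will choose even integers $R_k$ and increasing integers $M_k$ in the order $R_1,M_1,R_2,M_2,\ldots$. With $p_k=R_k/M_k^2$, set
\[
f_0=\Bigl(1-\sum_{k\ge1}p_k\Bigr)\phi+\sum_{k\ge1}p_kf^{(M_k)} .
\]
We always take $M_k$ so large that $p_k\le2^{-k-1}M_{k-1}^{-2}$ and $p_k\int\Psi(|x|)f^{(M_k)}(x)\,dx\le2^{-k}$. Then $f_0\le5$ and (ii) holds. Property (i) follows from \eqref{eq:ratio}, because the truncation point has a density.

Let $\mathcal K_b=\{|\mu|\le b,\ 1/b\le\sigma\le b\}$, and let $\nu_0$ be uniform on $\mathcal K_2$. For $k\ge1$, let $\nu_k$ give weight $1/3$ to each of the uniform distribution on $\mathcal K_{k+1}$, the \emph{narrow} atom $(0,R_k^{-1/4})$, and the \emph{far} atom $(M_k^2,M_k)$. Put
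\[
P_{1,0}=P_{2,0}=\sum_{k\ge0}\pi_k\nu_k,\qquad\pi_k=2^{-k-1}e^{-M_{k-1}^3}\ \ (k\ge1),\qquad\pi_0=1-\sum_{k\ge1}\pi_k\ge\tfrac12 .
\]
This measure has full support.

Fix a stage $k$, write $R=R_k$ and $M=M_k$, and take $n=m=M^2$. Below, $c$ and $C$ may depend on $k$, the earlier stages, $\alpha_1$, $\alpha_2$ and the law of $\theta$. They do not depend on $R$, $M$ or later stages. All estimates hold when $R$ is large and $M$ is large given $R$. Let $\Lambda$ be the likelihood ratio of the full data with respect to $(f_0,\phi)$.

Label each $X_i$ by its component in $f_0$, and call those from component $k$ outliers. Let $\Omega_k$ be the event that
\begin{enumerate}
\item[(a)] no $X_i$ comes from a component $j>k$;
\item[(b)] there are between $R/2$ and $2R$ outliers, all in $[-2M,-M/2]$;
\item[(c)] the sum of squares of all other observations is at most $2^{k+1}(2M_{k-1}^2+12)M^2$.
\end{enumerate}
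By \eqref{eq:six} and the Markov and Chebyshev inequalities,
\[
\mathrm{pr}(\Omega_k^c)\le2^{-k}+4/R+24R/M^2+2^{-k}\le4\cdot2^{-k}.
\]

\subsection*{The denominator}

Consider the following prior event. The first two atoms of $P_1$ are the narrow and far atoms of stage $k$, with $V_1\in[1/3,1/2]$ and $1-V_2\le\Phi(-M)$. The first atom of $P_2$ lies in $\mathcal K_2$ and has weight at least $1/2$. Finally, $\theta\in[1/3,2/3]$. This event has probability at least $c\,\Phi(-M)^{\alpha_1}\ge e^{-CM^2}$.

On this event, the narrow atom gives
\begin{equation}\label{eq:bulk}
\min\{f(x),g(x)\}\ge c\exp(-R^{1/2}x^2/2),\qquad x\in\R .
\end{equation}
Put $s_0=-MR^{-1/4}$, so that $s_0-1\ge-M/2$. For $s\le s_0$, the narrow and far components each give mass at most $\Phi(-M)$ to $(-\infty,s]$, and the remaining mass is at most $\Phi(-M)$. Hence $G(s)\le2\Phi(-M)\le2\phi(M)/M$. For $x\in[-2M,-M/2]$, the far atom gives $g(x)\ge\phi(M+2)/(4M)$. Also $U[s_0-1,s_0]\ge ce^{-Cs_0^2}$. By \eqref{eq:ratio}, for these $x$ and $M\ge R$,
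\begin{equation}\label{eq:outlier}
f(x)\ge\frac{\phi(M+2)}{24\,\phi(M)}\,U[s_0-1,s_0]\ge ce^{-2M-Cs_0^2}\ge\exp(-CM^2R^{-1/2}).
\end{equation}
Apply \eqref{eq:outlier} to the outliers and \eqref{eq:bulk} to the other observations. As the true densities are bounded by $5$, we obtain
\begin{equation}\label{eq:den2}
\int\Lambda\,d\Pi\ge\exp(-CR^{1/2}M^2)\quad\text{on }\Omega_k .
\end{equation}

\subsection*{The numerator}

Choose $b\ge k+1$ so that $\mathcal K_b$ contains the supports of $\nu_0,\ldots,\nu_{k-1}$. Let $Z$ be the set of points outside $\mathcal K_b$ other than the two atoms of stage $k$. Its base measure is at most $e^{-M^3}$. By Markov's inequality, the event $\mathcal S=\{P_1(Z)+P_2(Z)\le e^{-M^2}\}$ has $\Pi(\mathcal S^c)\le2e^{M^2-M^3}$.

Let $\mathcal V$ be the neighborhood in (iii), and take a parameter in $\mathcal V\cap\mathcal S$. The $G$-probabilities of $(2,\infty)$ and $[-3R^{-1/4},3R^{-1/4}]$ are at most $0.08$ and $0.1+3R^{-1/4}$. The far and narrow components give these respective sets probability at least $0.99$. So each of the two atoms has $P_1$-mass at most $1/5$, and $P_1(\mathcal K_b)\ge1/2$.

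Let $2b\le t\le M$. Every Gaussian with parameter outside $Z$ gives mass at most $\Phi\{-t/(2b)\}$ to $(-\infty,-t]$. Every Gaussian with parameter in $\mathcal K_b$ gives it mass at least $\Phi(-2bt)$. Hence
\[
\max\{G(-t),U(-t)\}\le2e^{-t^2/(8b^2)},\qquad G(-t)\ge\tfrac12\Phi(-2bt)\ge e^{-4b^2t^2}.
\]
Split the mixture for $F$ according to whether the truncation point is below $-t$, with $t=M/(16b^2)$. This gives
\[
F(-M/2)\le U(-t)+\frac{G(-M/2)}{G(-t)}\le2e^{-M^2/(2048b^6)}+2e^{-M^2/(64b^2)} .
\]
Under $F$, the probability that at least $R/2$ of $M^2$ observations fall in $(-\infty,-M/2]$ is therefore at most $\{M^2F(-M/2)\}^{R/2}\le e^{-cRM^2}$. That event contains $\Omega_k$, so Fubini's theorem gives
\[
E\Bigl(1_{\Omega_k}\int_{\mathcal V}\Lambda\,d\Pi\Bigr)\le e^{-cRM^2}+2e^{M^2-M^3}.
\]
Together with \eqref{eq:den2},
\[
E\,\Pi(\mathcal V\mid\data)\le4\cdot2^{-k}+e^{CR^{1/2}M^2}\bigl(e^{-cRM^2}+2e^{M^2-M^3}\bigr).
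\]
Choose $R$ large, with $cR>CR^{1/2}$, and then $M$ so large that the right side is at most $5\cdot2^{-k}$. This completes stage $k$. The bounds are summable in $k$, which proves (iii). \qed

\section*{Proof of Theorem \ref{thm:rate}}

We follow the prior mass and testing scheme of \cite{GGV}. Constants depend only on $\beta$, $L$, $\lambda$ and the prior, and $N$ is large. Let $d_H(p,q)=\|p^{1/2}-q^{1/2}\|_2$, so that $d_H^2\le\|p-q\|_1\le2d_H$. Set
\begin{gather*}
\epsilon=N^{-\beta/(2\beta+1)}\log N,\qquad K=\lceil N^{1/(2\beta+1)}\log N\rceil,\\
\sigma_N=N^{-1/(2\beta+1)}(\log N)^{1/2},\qquad\delta=\sigma_N^\beta,\qquad T=(2L\log N)^{1/2}.
\end{gather*}
Then $K\log N\asymp N\epsilon^2$, $1/N\le\delta^2\le\epsilon^2/\log N$, and $G_0(|x|>T)=O(N^{-2})$. Each of $1/\delta$, $1/\epsilon$ and $1/\sigma_N$ is at most $K$, and $K\le N$.

\subsection*{Approximation}

Convexity of $d_H^2$ gives $d_H(g_0,g_0*\phi_{0,\sigma_N})=O(\delta)$. We discretize by moment matching, as in \cite{GV}. Condition the mixing distribution $G_0$ on $[-T,T]$, and divide this interval into $O(T/\sigma_N)$ pieces of length at most $\sigma_N$. Let $p=\lceil\log N\rceil$. By Carath\'eodory's theorem, we can replace the measure on each piece by one on at most $p$ points of its closure with the same moments of orders $0,\ldots,p-1$. Since $\|\phi^{(p)}\|_1\le(p!)^{1/2}$, Taylor's formula bounds the total $L_1$ error of this replacement by $2(p!)^{-1/2}=o(1/N)$. Finally, mix in the component $\phi_{0,\sqrt L}$ with weight $1/N$. The result is a mixture $g_*$ of $O(K)$ Gaussians with $g_*\le1/\sigma_N$ and $d_H(g_*,g_0)=O(\delta)$.

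Define $\bar r^{1/2}=\delta(1+\lfloor r_0^{1/2}/\delta\rfloor)$ on $[-T,T]$, and extend it by its end values. Then $\delta^2\le\bar r\le4L$, and $\bar r$ is non-increasing with $O(K)$ jumps, of sizes $\nu_j$ at points $s_j\in[-T,T]$. The triangle inequality gives $\|(\bar rg_*)^{1/2}-f_0^{1/2}\|_2=O(\delta)$. So $z=\int\bar rg_*=1+O(\delta)$, and $f_*=\bar rg_*/z$ has $d_H(f_*,f_0)=O(\delta)$. Almost everywhere,
\[
f_*=\theta_*g_*+\sum_jq_jg_*^{s_j},\qquad\theta_*=\bar r(\infty)/z\ge\delta^2/2,\qquad q_j=\nu_jG_*(s_j)/z .
\]

\subsection*{The denominator}

Let $t=N^{-3}$. Write the mixing measure of $g_*$, and the measure with weights $q_j/(1-\theta_*)$ at the atoms $(s_j,2t)$, in finite stick-breaking form with last stick equal to one. Let $\mathcal E$ be the event that the initial sticks and atoms of $P_1$ and $P_2$ are coordinatewise within $t$ of these targets, and that $|\theta-\theta_*|\le t$. If $\bar r$ has no jumps, $P_2$ is left free. By A1 and A5 there are $O(K)$ independent requirements, each of probability at least $N^{-C}$. Hence $\Pi(\mathcal E)\ge e^{-CN\epsilon^2}$.

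On $\mathcal E$, the weights differ from their targets by $O(K^2t)$ in total. Thus $\|g-g_*\|_1=O(K^2t+t/\sigma_N)=O(1/N)$. For every $s$,
\[
\|g^s-g_*^{s_j}\|_1\le\frac{2}{G_*(s_j)}\Bigl(\|g-g_*\|_1+\frac{|s-s_j|}{\sigma_N}\Bigr).
\]
Average over the $j$th component of $u$, under which $|s-s_j|$ has mean at most $4t$, and sum with weights $q_j$. The small denominators cancel, because $\sum_jq_j/G_*(s_j)\le4L/z$. Therefore $\|f-f_*\|_1=O(1/N)$.

It follows that $d_H(f,f_0)+d_H(g,g_0)=O(\delta)$ on $\mathcal E$. The component near $\phi_{0,\sqrt L}$ gives $g_0/g=O(N)$, and $f\ge\theta g$ gives $f_0/f=O(N^2)$. We now use the elementary bounds
\[
y\log y-y+1\le C(\sqrt y-1)^2(1+\log^+y),\qquad y\log^2y\le C(\sqrt y-1)^2(1+\log^+y)^2
\]
with $y=f_0/f$ and $y=g_0/g$. They show that, on $\mathcal E$, the log likelihood ratio of each observation has mean at least $-C\epsilon^2$ and second moment at most $C\epsilon^2\log N$.

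Let $\Lambda$ be the full likelihood ratio. By Jensen's inequality, $\log\int\Lambda\,d\Pi\ge\log\Pi(\mathcal E)+\int\log\Lambda\,d\Pi(\cdot\mid\mathcal E)$. The last term is a sum of independent variables with total variance $O(N\epsilon^2\log N)$. By Chebyshev's inequality, there is $C_1$ such that
\begin{equation}\label{eq:den3}
\int\Lambda\,d\Pi\ge e^{-C_1N\epsilon^2}
\end{equation}
with probability tending to one, uniformly over the class.

\subsection*{The numerator}

Let $\mathcal S$ be the event that the remaining mass of $P_1$ after $H=C_2K$ sticks is at most $\epsilon$. For a large integer $C_2$,
\[
\Pi(\mathcal S^c)\le\frac{\{\alpha_1\log(1/\epsilon)\}^H}{H!}\le e^{-(C_1+1)N\epsilon^2}.
\]
Let $\Delta(F,F_0)$ be the supremum of $|F(\Gamma)-F_0(\Gamma)|$ over unions $\Gamma$ of at most $C_3K$ intervals, where $C_3$ is a large integer.

A nontrivial linear combination of $p$ Gaussian densities with distinct variances has at most $2(p-1)$ zeros \cite{Kalai}. On $\mathcal S$, each of $g$ and $g_0$ is within $L_1$-distance $O(\epsilon)$ of a mixture of $O(K)$ Gaussians, and a small perturbation makes all the variances distinct. The set where one mixture exceeds the other is then a union of $O(K)$ intervals. Hence
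\[
\|g-g_0\|_1\le2\Delta(G,G_0)+O(\epsilon).
\]
Next, let $\Gamma=\{r<\epsilon\lfloor r_0/\epsilon\rfloor\}$. As both ratios are monotone, $\Gamma$ is a union of at most $1+L/\epsilon$ intervals. On $\Gamma$ we have $r<r_0\le L$, and off it $r_0-r\le\epsilon$. Using $f\ge\min(r,L)g$,
\begin{align*}
\tfrac12\|f-f_0\|_1&\le\int(r_0-r)_+g_0+L\|g-g_0\|_1\\
&\le\epsilon+\int_\Gamma(r_0-r)g_0+L\|g-g_0\|_1\le\epsilon+\Delta(F,F_0)+2L\|g-g_0\|_1 .
\end{align*}
Thus, on $\mathcal S$,
\begin{equation}\label{eq:intervals}
d_1\le C_4\{\Delta(F,F_0)+\Delta(G,G_0)+\epsilon\}.
\end{equation}

Let $F_n$ and $G_m$ be the empirical distributions. The sets defining $\Delta$ have Vapnik--Chervonenkis dimension $2C_3K$, so $\mathrm{pr}\{\Delta(F_n,F_0)>x\}\le8(n+1)^{2C_3K}e^{-nx^2/32}$, and likewise for $G_m$. For a large $C_5$, the event $\Omega$ that both empirical distances are at most $C_5\epsilon$ has probability tending to one uniformly.

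Take a parameter in $\mathcal S$ with $d_1>M\epsilon$, where $M$ is large. By \eqref{eq:intervals}, for one of the two samples there is a fixed set whose probability under this parameter differs from the truth by more than $M\epsilon/(3C_4)$. On $\Omega$, its empirical probability differs from its probability under the parameter by at least $M\epsilon/(4C_4)$. By Hoeffding's inequality, $\Omega$ has probability at most $e^{-(C_1+1)N\epsilon^2}$ under that parameter. Hence
\[
E\Bigl(1_\Omega\int_{d_1>M\epsilon}\Lambda\,d\Pi\Bigr)\le2e^{-(C_1+1)N\epsilon^2}.
\]
Together with \eqref{eq:den3}, this proves the theorem. \qed

\end{document}
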